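# Exact Exponents for Multiple Decision Centers over Noisy Multi-Hop Links with Feedback under Expected-Rate Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a line of $K+1$ terminals whose finite-alphabet observations form a Markov chain under the null hypothesis and are independent under the alternative. Every terminal except the first decides on the hypothesis. Under expected-rate constraints, the region of type-II error exponents is known for noiseless links. We determine it in single-letter form, for all type-I thresholds $\epsilon_k\in[0,1)$, when the links are arbitrary discrete memoryless channels of positive capacity with output feedback. The noiseless results are special cases. A link whose transition matrix has a zero entry matters only through its capacity, while any other link puts a ceiling on the exponent that can cross it. For two-hop testing against independence without shared randomness, stop feedback attains the whole region if $\epsilon_1\le\epsilon_2$. For every $\epsilon_1>\epsilon_2$, we give a network in which it does not.

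## I. Introduction

Low-power sensors are often arranged in a chain in which each talks only to its neighbor, and any of them may have to raise an alarm. A missed detection is the costly error. One therefore fixes a tolerable false-alarm (type-I) probability $\epsilon_k$ at each decision center and asks how fast the missed-detection (type-II) probabilities can decay. The links between such sensors are seldom error-free, and this paper determines what their noise costs.

For noiseless links, the first-order theory of testing against independence along a Markov chain is complete. Maximum-rate constraints were treated for one hop in [1], [2] and for two hops in [3], [4]. Salehkalaibar and Wigger [5] showed that constraining only the expected rate multiplies the effective rate of one hop by $(1-\epsilon)^{-1}$. Our starting point is the two-hop theorem of Hamad, Wigger and Sarkiss [6, Theorem 1], which gives the exact region for $\epsilon_1=\epsilon_2$ and inner bounds otherwise. The same authors later proved these bounds tight and solved the $K$-hop problem [7], [8]. Their formula has one subscheme for each subset of decision centers. They reduced it to nested subsets for $K\le3$ and conjectured this form for all $K$.

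Over a single discrete memoryless channel (DMC), the exponent of testing against independence depends only on capacity, with fixed-length [9] or variable-length [5] coding. For general one-hop tests, [10] gives an achievable exponent based on unequal error protection, and [11] solves the case of sublinearly many channel uses. We know of no earlier exact region for several noisy hops.

With several hops, capacity is no longer enough. Noiseless exponents add up along the chain because a relay can pass on its own rejection at no cost. On a noisy link, the rejection must be protected with an exponent as large as the one to be inherited, and this competes with describing the relay's observation.

Theorem 1 resolves this tradeoff for DMCs with output feedback. It covers any number of hops, any thresholds in $[0,1)$, and any product alternative of full support, and it contains the regions of [6]–[8]. Theorem 2 gives conditions under which stop feedback suffices and shows that it does not always suffice.

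Several ingredients are borrowed. Decision forwarding is from [3] and the multiplexing of subschemes from [5]–[8]. Codes with one specially protected word are from [12] and were applied to testing in [10]. Using that word to cancel a wrong tentative decision also appears in [12], [13] and goes back to Kudryashov [14]. The role of zero channel entries was noted in [11]. The converse conditions on the decisions, as in [8], [15]. The main additional steps are a joint bound on description rate and inherited exponent under this conditioning, and an exchange argument that orders the subschemes.

*Notation:* Logarithms are to base 2, $h_b$ is the binary entropy function, and $a*p=a(1-p)+(1-a)p$. Conditional divergences are averaged under the law of their first argument.

## II. System Model

Terminal $k\in\{0,\dots,K\}$ observes $Y_k^n$ over a finite alphabet $\mathcal Y_k$, with $|\mathcal Y_0|\ge2$. The $n$ tuples of observations are i.i.d. with law

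$$
P_{Y_0}P_{Y_1|Y_0}\cdots P_{Y_K|Y_{K-1}}\ \text{ under }\mathcal H=0,\qquad Q_0Q_1\cdots Q_K\ \text{ under }\mathcal H=1.
$$

The null marginal $P_k$ of $Y_k$ and the pmf $Q_k$ have full support. Put $D_k=D(P_k\|Q_k)$. Testing against independence is the case $Q_k=P_k$ for all $k$.

Link $k\in\{1,\dots,K\}$ leads from terminal $k-1$ to terminal $k$. It is a finite DMC $\Gamma_k(v|x)$ of capacity $C_k>0$, in which every output can be produced by some input. The link noises are independent of each other and of the observations. The links are used one after another, and a terminal does not see the timing of earlier links.

Let $O_0=Y_0^n$. Terminal $k-1$ sends

$$
X_{k,i}=\phi_{k,i}(O_{k-1},V_k^{i-1}),\qquad i=1,2,\dots,
$$

where $V_k^{i-1}$ are the past outputs of link $k$. Terminal $k$ stops the transmission at a time $\tau_k$ that is almost surely finite under both hypotheses. The event $\{\tau_k=\ell\}$ is determined by $(V_k^\ell,Y_k^n)$. Terminal $k$ then holds $O_k=(V_k^{\tau_k},Y_k^n)$ and guesses $\hat{\mathcal H}_k=g_k(O_k)$. All functions are deterministic and may depend on $n$. The error probabilities are

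$$
\alpha_{k,n}=\Pr[\hat{\mathcal H}_k=1\mid\mathcal H=0],\qquad \beta_{k,n}=\Pr[\hat{\mathcal H}_k=0\mid\mathcal H=1].
$$

**Definition 1.** Given $R_k>0$ and $\epsilon_k\in[0,1)$, a nonnegative tuple $(\theta_1,\dots,\theta_K)$ is *achievable* if some sequence of schemes satisfies, for each $k$,

$$
\mathbb E[\tau_k\mid\mathcal H=0]\le nR_k\ \text{ for large }n,\qquad \limsup_n\alpha_{k,n}\le\epsilon_k,\qquad \liminf_n\frac1n\log\frac1{\beta_{k,n}}\ge\theta_k.
$$

**Definition 2.** The *exponents region* $\mathcal E^*$ is the set of achievable tuples. The region $\mathcal E^*_{\rm stop}$ is defined in the same way for *stop feedback*, where $\phi_{k,i}$ depends on $O_{k-1}$ only.

Both sets are closed, by a diagonal argument.

**Remark 1.** The bit-string model of [6]–[8] is the case of noiseless binary channels, on which output feedback is useless. A bit string of expected length at most $nR_k$ becomes self-delimiting after adding $O(\log n)$ expected bits, and our converse allows an excess length of $o(n)$. Conversely, the stopping times of our scheme depend only on the channel outputs, so over noiseless channels it is a bit-string scheme.

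## III. Coding and Decision Schemes

### A. Basic codes for one link

The source side of link $k$ is described by

$$
\eta_k(r)=\max\{I(U;Y_k):\ U\to Y_{k-1}\to Y_k,\ I(U;Y_{k-1})\le r\},
$$

evaluated under the null hypothesis. This function is concave and nondecreasing [1], [8]. Since $0\le\eta_k(r)\le r$, it is also 1-Lipschitz.

For the channel side, let $T$ and $X$ take values in the input alphabet, and let $V$ be the output for input $X$. Let $\mathcal A_k$ be the set of nonnegative pairs $(r,s)$ such that, for some $P_{TX}$,

$$
r\le I(X;V|T),\qquad r+s\le \mathbb E\big[D\big(\Gamma_k(\cdot|X)\,\|\,\Gamma_k(\cdot|T)\big)\big].\tag{1}
$$

Define

$$
c_k(r,s)=\inf\{\rho>0:(r,s)\in\rho\mathcal A_k\},\qquad B_k=\max_{x,x'}D\big(\Gamma_k(\cdot|x)\|\Gamma_k(\cdot|x')\big).
$$

We call $c_k(r,s)$ the *cost* of rate $r$ with protection $s$.

If $\Gamma_k$ has no zero entry, the two bounds in (1) are continuous in $P_{TX}$, the first concave and the second linear. So $\mathcal A_k$ is compact and convex. It contains $(0,B_k)$. It also contains $(C_k,0)$, because the second bound exceeds the first by $D(P_{V|T}\|\Gamma_k(\cdot|T))$.

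If $\Gamma_k(v|x)=0$ for some $v,x$, take $T\equiv x$ and a capacity-achieving $X$. The capacity-achieving output law has full support, so the second bound is infinite. Then $\mathcal A_k=[0,C_k]\times[0,\infty)$ and $c_k(r,s)=r/C_k$.

In both cases $c_k$ is finite, nondecreasing, convex and positively homogeneous. It is therefore subadditive and continuous. Moreover,

$$
c_k(r,s)\ge\max\{r/C_k,\ (r+s)/B_k\}.\tag{2}
$$

The next two lemmas are versions of the codes in [1], [2] and [12]. Appendix A proves them.

**Lemma 1.** Let $r\ge0$ and $\mu>0$. For large $n$, there are a map $f$ from $\mathcal Y_{k-1}^n$ to $\{1,\dots,\lceil2^{n(r+\mu)}\rceil\}$ and sets $\mathcal B(m)\subseteq\mathcal Y_k^n$ with

$$
\Pr[Y_k^n\in\mathcal B(f(Y_{k-1}^n))\mid\mathcal H=0]\to1,\qquad \max_mQ_k^n(\mathcal B(m))\le2^{-n(D_k+\eta_k(r)-\mu)}.
$$

**Lemma 2.** Let $r,s\ge0$, $\mu>0$ and $\ell=\lceil nc_k(r+\mu,s)\rceil$. For large $n$, there is a length-$\ell$ code for $\Gamma_k$ with messages $1,\dots,\lceil2^{nr}\rceil$, vanishing maximal error probability, and an additional *alarm word*. When the alarm word is sent, the decoder outputs $0$ with probability at least $1-2^{-ns}$.

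### B. Variable-length coding with output feedback

A *profile* is a nonnegative tuple $(r_k,s_k,t_k)_{k=1}^K$ satisfying, with $t_0=D_0$,

$$
s_k\le t_{k-1},\qquad t_k\le D_k+\eta_k(r_k)+s_k.\tag{3}
$$

Here $t_k$ is the exponent of terminal $k$, and $s_k$ is the part inherited from terminal $k-1$. The profiles form a closed convex set that contains the zero tuple.

Let $e_1<\dots<e_N$ be the distinct values among $\epsilon_1,\dots,\epsilon_K$, and let $e_{N+1}=1$. For $b=1,\dots,N$, put

$$
\sigma_b=e_{b+1}-e_b,\qquad\mathcal I_b=\{k:\epsilon_k\le e_b\},\qquad\text{so that}\quad\sum_{b:\,k\in\mathcal I_b}\sigma_b=1-\epsilon_k.\tag{4}
$$

Fix $\mu>0$ and one profile $(r_{b,k},s_{b,k},t_{b,k})_k$ for each $b$. For each $(b,k)$, take $f_{b,k}$ and $\mathcal B_{b,k}$ from Lemma 1 with $r=r_{b,k}$. Take a channel code from Lemma 2 with $(r,s)=(r_{b,k}+\mu,s_{b,k})$.

Choose disjoint sets $\mathcal S_1,\dots,\mathcal S_N$ of sequences whose types are within $n^{-1/3}$ of $P_0$, with $P_0^n(\mathcal S_b)\to\sigma_b$. This is possible because such sequences have total probability tending to one and the largest atom of $P_0^n$ vanishes.

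Each terminal computes a label $L_k\in\{0,\dots,N\}$. Terminal 0 sets $L_0=b$ if $Y_0^n\in\mathcal S_b$, and $L_0=0$ if there is no such $b$. Link $k$ operates as follows.

*Phase 1.* Terminal $k-1$ sends $L_{k-1}$ with a code of length $\lceil\sqrt n\rceil$ and vanishing maximal error. Terminal $k$ decodes $\hat L_k$, which terminal $k-1$ learns by feedback. If $\hat L_k=0$, terminal $k$ stops and sets $L_k=0$.

*Phase 2.* If $\hat L_k=b\ge1$, channel code $(b,k)$ is used. Terminal $k-1$ sends message $f_{b,k}(Y_{k-1}^n)$ if $L_{k-1}=b$, and the alarm word otherwise. Terminal $k$ stops at the end of this code and decodes $\hat m_k$. It sets $L_k=b$ if $\hat m_k\ne0$ and $Y_k^n\in\mathcal B_{b,k}(\hat m_k)$, and $L_k=0$ otherwise.

*Decision.* Terminal $k$ declares $\hat{\mathcal H}_k=0$ exactly when $L_k=b\ge1$ and $k\in\mathcal I_b$.

Thus the only information fed back on link $k$ is $\hat L_k$, which takes at most $K+1$ values.

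### C. Variable-length coding with stop feedback

Link $k$ needs only the stop signal in each of the following cases.

**(S1)** $\epsilon_j=e_N$ for all $j\ge k$. Only label $N$ matters from terminal $k$ onward. Terminal $k-1$ treats every other label as $0$ when transmitting, and Phase 1 uses a two-message code. If transmission continues, the sender knows that $\hat L_k=N$.

**(S2)** $\Gamma_k$ has a zero entry, say $\Gamma_k(v|x)=0<\Gamma_k(v|x')$. Split Phase 1 into $N$ nearly equal slots. Send $x'$ in slot $L_{k-1}$ and $x$ elsewhere. Let $\hat L_k$ be the slot in which $v$ appears, or $0$ if it never does. If transmission continues, then $\hat L_k=L_{k-1}$.

**(S3)** $k=1$ and $Q_0=P_0$. Then every $s_{b,1}$ is zero and no protection is needed. Terminal 0 proceeds as if $\hat L_1=L_0$, padding with a fixed letter until it is stopped.

## IV. Results on the Exponents Region

Define

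$$
\Phi_k(\rho,t)=\max\{\eta_k(r)+s:\ r\ge0,\ 0\le s\le t,\ c_k(r,s)\le\rho\}.\tag{5}
$$

**Theorem 1.** In the model of Section II, $\mathcal E^*$ is the set of nonnegative tuples for which there exist $R_{b,k}\ge0$ satisfying

$$
\sum_{b=1}^N\sigma_bR_{b,k}\le R_k,\qquad \theta_k\le\min_{b:\,k\in\mathcal I_b}t_{b,k},\qquad k=1,\dots,K,
$$

where $\sigma_b$ and $\mathcal I_b$ are given by (4), and

$$
t_{b,0}=D_0,\qquad t_{b,k}=D_k+\Phi_k(R_{b,k},t_{b,k-1}).
$$

The region is the same if the expected-rate constraints are imposed under both hypotheses.

*Proof.* The stated condition is equivalent to the existence of $N$ profiles with

$$
\sum_b\sigma_bc_k(r_{b,k},s_{b,k})\le R_k\ \text{ for all }k,\qquad\theta_k\le t_{b,k}\ \text{ whenever }k\in\mathcal I_b.\tag{6}
$$

In one direction, take maximizers in (5). In the other, set $R_{b,k}=c_k(r_{b,k},s_{b,k})$ and use inductively that $\Phi_k$ is nondecreasing in $t$. Appendix A shows that (6) is sufficient, and Appendix B shows that it is necessary. ∎

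**Corollary 1.** Let $K=2$ and $Q_k=P_k$ for all $k$, and write $\zeta(\rho)=\eta_1(\rho C_1)$. The region $\mathcal E^*$ consists of the following nonnegative pairs, where the primed rates range over nonnegative numbers.

If $\epsilon_1=\epsilon_2=\epsilon$:

$$
\theta_1\le\zeta\Big(\frac{R_1}{1-\epsilon}\Big),\qquad\theta_2\le\Phi_2\Big(\frac{R_2}{1-\epsilon},\ \zeta\Big(\frac{R_1}{1-\epsilon}\Big)\Big).
$$

If $\epsilon_1<\epsilon_2$, with $(1-\epsilon_2)R_1'+(\epsilon_2-\epsilon_1)R_1''\le R_1$:

$$
\theta_1\le\min\{\zeta(R_1'),\zeta(R_1'')\},\qquad\theta_2\le\Phi_2\Big(\frac{R_2}{1-\epsilon_2},\ \zeta(R_1')\Big).
$$

If $\epsilon_1>\epsilon_2$, with $(1-\epsilon_1)R_k'+(\epsilon_1-\epsilon_2)R_k''\le R_k$ for $k=1,2$:

$$
\theta_1\le\zeta(R_1'),\qquad\theta_2\le\min\{\Phi_2(R_2',\zeta(R_1')),\ \Phi_2(R_2'',\zeta(R_1''))\}.
$$

**Remark 2.** If $\Gamma_k$ has a zero entry, then $\Phi_k(\rho,t)=t+\eta_k(\rho C_k)$. For noiseless binary links, Corollary 1 therefore reduces to the three regions of [6, Theorem 1].

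If $\Gamma_k$ has no zero entry, (2) gives

$$
\Phi_k(\rho,t)\le\min\{t+\eta_k(\rho C_k),\ \rho B_k\}.
$$

Let $J_k=\max_xD(P_V^*\|\Gamma_k(\cdot|x))$ be the red-alert exponent of [12], where $P_V^*$ is the capacity-achieving output law. Both $(C_k,J_k)$ and $(0,B_k)$ lie in $\mathcal A_k$. Hence the first term is attained when $t\le\rho J_k$, and the second when $t\ge\rho B_k$. Averaging over the subschemes gives the ceiling

$$
\theta_k\le D_k+\frac{B_kR_k}{1-\epsilon_k},
$$

however many terminals lie upstream.

**Theorem 2.** In the model of Section II:

(a) If every link satisfies one of (S1)–(S3), then $\mathcal E^*_{\rm stop}=\mathcal E^*$. This holds in particular when all thresholds are equal, and when $K=2$, $Q_0=P_0$ and $\epsilon_1\le\epsilon_2$.

(b) Let $K=2$ and $0\le\epsilon_2<\epsilon_1<1$. Let the observations be uniform bits, identical under $\mathcal H=0$ and independent under $\mathcal H=1$. Let link 1 be a noiseless binary channel and link 2 a binary symmetric channel with crossover probability $p\in(0,1/2)$. Then $\mathcal E^*_{\rm stop}\subsetneq\mathcal E^*$ for some rates $R_1,R_2$.

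*Proof.* Part (a) follows from Section III-C and Appendix A. Part (b) is proved in Appendix C. ∎

### A. Numerical Example

Take the network of Theorem 2(b), but with $\epsilon_1=\epsilon_2=\epsilon$ and $R_1=1-\epsilon$, so that the relay attains $\theta_1=1$. Put $\rho=R_2/(1-\epsilon)$ and assume $\rho C_2\le1$.

Here $\eta_2(r)=\min\{r,1\}$ and $B_2=(1-2p)\log\frac{1-p}p$. With $a=\Pr[X=T]$, the second bound in (1) equals $(1-a)B_2$. The first is at most $h_b(a*p)-h_b(p)$, with equality for constant $T$. The receiver's optimal exponent is therefore

$$
\max_{0\le a\le1/2}\min\big\{1+\rho\,[h_b(a*p)-h_b(p)],\ \rho(1-a)B_2\big\}.
$$

For $p=0.1$, the rounded values are as follows.

| $\rho$ | 0.25 | 0.5 | 1 | 1.5 |
|---|---|---|---|---|
| Noiseless link of equal capacity | 1.13 | 1.27 | 1.53 | 1.80 |
| Optimal exponent | 0.63 | 1.12 | 1.51 | 1.80 |
| Capacity-achieving inputs ($a=1/2$) | 0.32 | 0.63 | 1.27 | 1.80 |

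When the second link is scarce, the relay does best by coding below capacity.

## V. Conclusion

For a Markov null and a product alternative, we have characterized the expected-rate exponents region of a line of DMCs with feedback. Each link enters through the single function $\Phi_k$, which replaces the addition of exponents found on noiseless links. The exact stop-feedback region outside the cases of Theorem 2(a) is not determined here.

## Appendix A: Analysis of the Schemes in Section III

### A. The basic codes

*Proof of Lemma 1.* Let $U$ attain $\eta_k(r)$ and draw codewords $u^n(m)$ i.i.d. from $P_U$. Let $f$ pick a codeword jointly typical with $Y_{k-1}^n$, or index 1 if there is none. Let $\mathcal B(m)$ contain the sequences in $\mathcal Y_k^n$ that are jointly typical with $u^n(m)$, with a slightly larger typicality constant.

The covering and conditional typicality lemmas [16, Chs. 2–3] give the first claim for some codebook. For small typicality constants, each $\mathcal B(m)$ has at most $2^{n(H(Y_k|U)+\mu/2)}$ elements. Each element has $Q_k^n$-probability at most $2^{-n(H(Y_k)+D_k-\mu/2)}$. This gives the second claim. ∎

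*Proof of Lemma 2.* Put $\rho=c_k(r+\mu,s)>0$ and $M=\lceil2^{nr}\rceil$. Let $P_{TX}$ witness $(r+\mu,s)\in\rho\mathcal A_k$. Choose the alarm word $a^\ell$ over the support of $P_T$, with type tending to $P_T$. Draw $2M$ codewords with independent letters, the $i$-th from $P_{X|T}(\cdot|a_i)$. Say that index $m$ *passes* at output $v^\ell$ if

$$
\Gamma_k^\ell(v^\ell|x^\ell(m))>2^{n(r+\mu/2)}\max\Big\{\prod_iP_{V|T}(v_i|a_i),\ 2^{ns}\,\Gamma_k^\ell(v^\ell|a^\ell)\Big\}.
$$

The decoder outputs the passing index if there is exactly one, and $0$ otherwise.

By (1) and the law of large numbers, the transmitted index passes with probability tending to one. This includes the case of an infinite expectation in (1), where $\Gamma_k^\ell(V^\ell|a^\ell)=0$ with probability tending to one. By Markov's inequality, each other index passes with probability at most $2^{-n(r+\mu/2)}$. So some codebook has vanishing average error. Keep its better half and decode the removed indices as $0$.

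Under the alarm word, each index passes with probability at most $2^{-n(r+s+\mu/2)}$, for every codebook. A union bound over the $M$ indices finishes the proof. ∎

### B. The variable-length scheme

Start from profiles satisfying (6), and multiply them by $1-\nu$ for some $\nu\in(0,1)$. They remain profiles, and now $t_{b,k}\ge(1-\nu)\theta_k$ for $k\in\mathcal I_b$. For small $\mu$,

$$
\sum_b\sigma_bc_k(r_{b,k}+2\mu,s_{b,k})<R_k.\tag{7}
$$

*Type-I errors.* Under $\mathcal H=0$, consider the event that a label or a transmitted message is decoded wrongly, or that $Y_k^n\notin\mathcal B_{b,k}(f_{b,k}(Y_{k-1}^n))$ for some $(b,k)$. Its probability vanishes. Outside it, $L_k=L_0$ for every $k$. By (4), $\alpha_{k,n}\to\epsilon_k$.

*Type-II errors.* For $b\ge1$, let $p_{b,k}=\Pr[L_k=b\mid\mathcal H=1]$. The choice of $\mathcal S_b$ gives $p_{b,0}\le2^{-n(D_0-o(1))}$.

The event $\{\hat L_k=b,\hat m_k\ne0\}$ requires that $L_{k-1}=b$ or that the alarm word is missed. Under $\mathcal H=1$, the sequence $Y_k^n$ is independent of $(\hat L_k,\hat m_k)$. Hence

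$$
p_{b,k}\le\big(p_{b,k-1}+2^{-ns_{b,k}}\big)\,2^{-n(D_k+\eta_k(r_{b,k})-\mu)}.\tag{8}
$$

Induction with (3) yields $p_{b,k}\le2^{-n(t_{b,k}-k\mu-o(1))}$. Since $\beta_{k,n}=\sum_{b:k\in\mathcal I_b}p_{b,k}$, terminal $k$ attains at least the exponent $(1-\nu)\theta_k-K\mu$.

*Rates.* Under either hypothesis, for $b\ge1$,

$$
\Pr[L_k=b]\le\Pr[\hat L_k=b]\le\Pr[L_{k-1}=b]+o(1).
$$

Also $\Pr[L_0=b]\le\sigma_b+o(1)$ under either hypothesis, because $Q_0^n(\mathcal S_b)\to0$ unless $Q_0=P_0$. So (7) gives $\mathbb E[\tau_k]\le nR_k$ for large $n$ under both hypotheses. Letting $\mu\downarrow0$ and then $\nu\downarrow0$ proves achievability.

*Stop feedback.* Modification (S1) discards only labels under which no terminal $j\ge k$ declares $0$. Modification (S2) is a particular Phase 1 code with vanishing error. Under (S3), the analysis is unchanged when $\hat L_1=L_0$, and (8) holds regardless of what is sent because its first factor is at least one. All the bounds above therefore remain valid.

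## Appendix B: Converse Proof to Theorem 1

Fix schemes that achieve $(\theta_1,\dots,\theta_K)$, allowing $\mathbb E[\tau_k|\mathcal H=0]\le nR_k+o(n)$. Imagine that each encoder keeps running after it is stopped and that the extra outputs are ignored. This defines $V_{k,i}$ for all $i$. The infinite output sequence of link $k$ depends only on $Y_0^n,\dots,Y_{k-1}^n$ and the noise on links $1,\dots,k$.

Let $P$ and $Q$ be the laws of the whole system under the two hypotheses. Since each $Q_k$ has full support, $P\ll Q$.

### A. Conditioning on durations and decisions

A *cell* is an event that specifies all durations $\tau_k=\ell_k$ and the set $\mathcal I=\{k:\hat{\mathcal H}_k=0\}$. Call it *good* if every $\ell_k\le n\log n$ and its $P$-probability is at least $n^{-K-1}$. By Markov's inequality and counting, the other cells have total probability at most

$$
\frac{\sum_kR_k+o(1)}{\log n}+\frac{2^K(n\log n+1)^K}{n^{K+1}}\to0.
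$$

Fix a good cell, and let $\tilde P$ be $P$ conditioned on it. Then $\tilde P\le2^\Delta P$ with $\Delta=(K+1)\log n$. By the chain rule, every marginal or conditional divergence of $\tilde P$ from $P$ is at most $\Delta$.

In Subsections A–C, entropies and expectations are under $\tilde P$ unless stated otherwise. All $o(\cdot)$ terms are uniform over good cells. Put $W_k=V_k^{\ell_k}$, $G_k=(W_k,Y_k^n)$, $G_0=Y_0^n$, and

$$
d_k=D(\tilde P_{G_k}\|Q_{G_k}),\qquad S_k=D(\tilde P_{W_k}\|Q_{W_k}),\qquad F_k=I(G_{k-1};W_k).
$$

If $g$ is in the support of $\tilde P_{G_k}$, then $\{G_k=g\}=\{O_k=g\}$, because $g$ forces stopping at time $\ell_k$. For $k\in\mathcal I$, every such $g$ also forces the decision $0$. The support thus has $Q$-probability at most $\beta_{k,n}$, and the log-sum inequality gives

$$
d_k\ge-\log\beta_{k,n}\ge n\theta_k-o(n),\qquad k\in\mathcal I.\tag{9}
$$

For the same reason, given $G_{k-1}=g$ in the support of $\tilde P_{G_{k-1}}$, the law of $W_k$ under both $P$ and $Q$ is $\prod_i\Gamma_k(v_i|\phi_{k,i}(g,v^{i-1}))$. Therefore

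$$
S_k\le D(\tilde P_{G_{k-1}W_k}\|Q_{G_{k-1}W_k})=d_{k-1}+D(\tilde P_{W_k|G_{k-1}}\|P_{W_k|G_{k-1}})\le d_{k-1}+\Delta.\tag{10}
$$

### B. Constraints from the sources

We prove

$$
d_0\le nD_0+o(n),\qquad d_k\le nD_k+n\eta_k(F_k/n)+S_k+o(n).\tag{11}
$$

Let $J$ be independent and uniform on $\{1,\dots,n\}$. By the chain rule and convexity, the law of $Y_{k,J}$ has divergence at most $\Delta/n$ from $P_k$. Pinsker's inequality then gives

$$
D(\tilde P_{Y_k^n}\|Q_k^n)\le\Delta+n\,\mathbb E\log\frac{P_k(Y_{k,J})}{Q_k(Y_{k,J})}=nD_k+o(n).
$$

This settles $k=0$. For $k\ge1$, the variables $W_k$ and $Y_k^n$ are independent under $Q$, so

$$
d_k=D(\tilde P_{Y_k^n}\|Q_k^n)+S_k+I(W_k;Y_k^n).
$$

It remains to bound the last term. Write $A=Y_{k-1}$, $Y=Y_k$, $W=W_k$, and $U=(J,W,A^{J-1},Y^{J-1})$. The chain rule gives

$$
I(W;Y^n)\le nI(U;Y_J).\tag{12}
$$

Under $P$, the chain $W\to A^n\to Y^n$ is Markov. Consequently,

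$$
I(W;Y^n|A^n)\le D(\tilde P_{Y^n|A^nW}\|P_{Y|A}^n)\le\Delta.\tag{13}
$$

Cross-entropy dominates entropy, so

$$
H(A^n,Y^n)\ge-n\,\mathbb E\log P_{AY}(A_J,Y_J)-\Delta\ge nH(A_J,Y_J)-\Delta.
$$

Subtracting $H(A^n,Y^n|W)=nH(A_J,Y_J|U)$ and using (13), we get

$$
nI(U;A_J)\le I(W;A^n,Y^n)+\Delta\le I(W;A^n)+2\Delta\le F_k+2\Delta.\tag{14}
$$

Define $P'=P_A\,\tilde P_{U|A_J}\,P_{Y|A}$, which is admissible in the definition of $\eta_k$. Expanding the divergence in (13) by the chain rule and using convexity gives $D(\tilde P_{Y_J|A_JU}\|P_{Y|A})\le\Delta/n$. Hence $D(\tilde P_{UA_JY_J}\|P')\le2\Delta/n$, and the two laws are within $o(1)$ in total variation.

By [17, Lemma 2], a change of at most $\gamma$ in total variation changes the conditional entropy of a variable with $q$ values by at most

$$
2\gamma\log q+(1+\gamma)h_b\Big(\frac\gamma{1+\gamma}\Big),
$$

whatever the conditioning alphabet. So both $I(U;A_J)$ and $I(U;Y_J)$ change by $o(1)$ on passing to $P'$. As $\eta_k$ is nondecreasing and 1-Lipschitz, (14) gives $I(U;Y_J)\le\eta_k(F_k/n)+o(1)$. Together with (12), this proves (11).

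### C. Constraints from the channels

We prove

$$
c_k(F_k,S_k)\le\ell_k+o(n).\tag{15}
$$

Drop the index $k$ and write $G=G_{k-1}$. The case $\ell=0$ is trivial, so let $\ell\ge1$. The conditional divergence in (10) equals

$$
\sum_{i=1}^\ell D\big(\tilde P_{V_i|GV^{i-1}}\,\|\,\Gamma(\cdot|X_i)\big)\le\Delta.\tag{16}
$$

For each history $v^{i-1}$, the law $Q_{V_i|V^{i-1}=v^{i-1}}$ is a mixture of rows of $\Gamma$. By convexity, there is an input letter $T_i=T_i(v^{i-1})$ with

$$
D(\tilde P_{V_i|v^{i-1}}\|Q_{V_i|v^{i-1}})\le D\big(\tilde P_{V_i|v^{i-1}}\|\Gamma(\cdot|T_i)\big).\tag{17}
$$

Let $(\bar T,\bar X,\bar V)$ be $(T_i,X_i,V_i)$ at an independent uniform index in $\{1,\dots,\ell\}$. Inequality (16) says that

$$
H(W|G)\ge-\ell\,\mathbb E\log\Gamma(\bar V|\bar X)-\Delta.\tag{18}
$$

Since $T_i$ is a function of $V^{i-1}$, we have $H(W)\le\ell H(\bar V|\bar T)$. Averaging and summing (17) gives $S\le-H(W)-\ell\,\mathbb E\log\Gamma(\bar V|\bar T)$. Combining each of these with (18) and $F=H(W)-H(W|G)$ yields

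$$
F\le\ell\big[H(\bar V|\bar T)+\mathbb E\log\Gamma(\bar V|\bar X)\big]+\Delta,\tag{19}
$$

$$
F+S\le\ell\,\mathbb E\log\frac{\Gamma(\bar V|\bar X)}{\Gamma(\bar V|\bar T)}+\Delta.\tag{20}
$$

The pair $(T_i,X_i)$ is a function of $(G,V^{i-1})$. So (16), convexity and Pinsker's inequality put the law of $(\bar T,\bar X,\bar V)$ within total variation $\sqrt{\Delta/\ell}$ of $\tilde P_{\bar T\bar X}\Gamma$. Under the latter law, the coefficients of $\ell$ in (19) and (20) are exactly the two bounds in (1).

The alphabets here are fixed, so entropy changes by at most a constant times the square root of the total variation. Also, $\log\Gamma(v|x)$ is bounded on the supports of both laws. Changing the law in (19) therefore costs $O(\ell^{3/4}\Delta^{1/4})=O(n^{3/4}\log n)$. In particular $F\le\ell C+o(n)$, which is (15) when $\Gamma$ has a zero entry.

If $\Gamma$ has no zero entry, the same estimate applies to (20). Then, for some $\gamma_n=o(n)$,

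$$
\big((F-\gamma_n)^+,\ (S-\gamma_n)^+\big)\in\ell\mathcal A.
$$

Monotonicity and subadditivity give $c(F,S)\le\ell+\gamma_nc(1,1)$, which proves (15).

### D. Combining the constraints

To each good cell, assign the profile defined by $t_0=D_0$ and

$$
r_k=F_k/n,\qquad s_k=\min\{S_k/n,\ t_{k-1}\},\qquad t_k=D_k+\eta_k(r_k)+s_k.
$$

If $d_{k-1}\le nt_{k-1}+o(n)$, then (10) gives $S_k\le ns_k+o(n)$, and (11) gives $d_k\le nt_k+o(n)$. By induction and (9), $t_k\ge\theta_k-o(1)$ for $k\in\mathcal I$. By (15), $c_k(r_k,s_k)\le\ell_k/n+o(1)$.

Assign the zero profile to all other cells, and draw the cell under $P$. For any $\delta>0$ and large $n$, this gives a finitely valued random profile with

$$
\mathbb E\,c_k(r_k,s_k)\le R_k+\delta,\qquad\Pr[t_k\ge\theta_k-\delta]\ge1-\epsilon_k-\delta.\tag{21}
$$

The next lemma lets us order its values.

**Lemma 3.** Given two profiles with exponent vectors $t$ and $t'$, there are two profiles whose exponent vectors are the coordinatewise maximum and minimum of $t$ and $t'$, and whose total cost on each link is no larger.

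*Proof.* Treat each link separately and drop its index. Name the two parameter pairs $(r,s)$ and $(r',s')$ so that $s\ge s'$. Give protection $s$ to the upper profile and $s'$ to the lower one. This respects the first condition in (3).

Put $g=\eta(r)+s$ and $g'=\eta(r')+s'$. It suffices to find rates $r^+,r^-$ with

$$
\eta(r^+)+s\ge\max\{g,g'\},\qquad\eta(r^-)+s'\ge\min\{g,g'\},
$$

and no larger total cost. If $g\ge g'$, keep $r^+=r$ and $r^-=r'$.

If $g<g'$, then $r<r'$. By continuity, there is $r^+\in[r,r']$ with $\eta(r^+)+s=g'$. Let $r^-=r+r'-r^+$. Concavity gives $\eta(r^+)+\eta(r^-)\ge\eta(r)+\eta(r')$, and hence $\eta(r^-)+s'\ge g$.

If $s=0$, the total cost is unchanged by homogeneity. If $s>0$, the numbers

$$
\lambda_1=\frac{r's-r^+s'}{r's-rs'},\qquad\lambda_2=\frac{(r^+-r)s}{r's-rs'}
$$

lie in $[0,1]$ and satisfy

$$
(r^+,s)=\lambda_1(r,s)+\lambda_2(r',s'),\qquad(r^-,s')=(1-\lambda_1)(r,s)+(1-\lambda_2)(r',s').
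$$

Subadditivity and homogeneity now give $c(r^+,s)+c(r^-,s')\le c(r,s)+c(r',s')$. ∎

Round the probabilities of the random profile in (21) down to multiples of $1/q$, and give the remaining mass to the zero profile. For large $q$, we obtain a list of $q$ profiles with average costs at most $R_k+\delta$. For each $k$, at least $q(1-\epsilon_k-2\delta)$ of them have $t_k\ge\theta_k-\delta$.

Run the fixed sequence of comparisons of bubble sort on this list, applying Lemma 3 at each comparison. This sorts every coordinate $t_k$ in decreasing order simultaneously, without raising any average cost.

Associate with $u\in(0,1]$ the profile in position $\lceil qu\rceil$. Take $\delta$ small enough that $\lambda=1-2\delta/(1-e_N)>0$. Since $\lambda(1-\epsilon_k)\le1-\epsilon_k-2\delta$, we have $t_k(u)\ge\theta_k-\delta$ for all $u\le\lambda(1-\epsilon_k)$.

Define profile $b$ by averaging over

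$$
u\in\big(\lambda(1-e_{b+1}),\ \lambda(1-e_b)\big].
$$

These intervals are disjoint and have lengths $\lambda\sigma_b$. By convexity of the profile set and of $c_k$,

$$
\lambda\sum_b\sigma_bc_k(r_{b,k},s_{b,k})\le R_k+\delta,\qquad t_{b,k}\ge\theta_k-\delta\quad(k\in\mathcal I_b).
$$

By (2) and (3), these profiles stay bounded as $\delta\downarrow0$. Any limit point satisfies (6). ∎

## Appendix C: Proof of Theorem 2(b)

Write $C=C_2$. Choose $t,\rho>0$ with $t\le\rho J_2$ and $\theta:=t+\rho C\le1$, where $J_2=-\frac12\log(4p(1-p))>0$. Set

$$
R_1=(1-\epsilon_1)t,\qquad R_2=(1-\epsilon_1)\rho+(\epsilon_1-\epsilon_2)\theta/C.
$$

Then $R_1+CR_2=(1-\epsilon_2)\theta$. Corollary 1 and Remark 2 give $(t,\theta)\in\mathcal E^*$, using $(R_1',R_2')=(t,\rho)$ and $(R_1'',R_2'')=(0,\theta/C)$.

Suppose that $(t,\theta)$ is achievable with stop feedback. We first find two cells in which the converse is tight. On every good cell, (10), (11) and (15) give

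$$
d_1\le\ell_1+o(n),\quad S_2\le\ell_1+o(n),\quad F_2\le C\ell_2+o(n),\quad d_2\le F_2+S_2+o(n).\tag{22}
$$

Under $P$, consider

$$
\xi_1=\frac{\tau_1}n-t\,\mathbf 1\{1\in\mathcal I\},\qquad\xi_2=\frac{\tau_1+C\tau_2}n-\theta\,\mathbf 1\{2\in\mathcal I\}.
$$

Both are at least $-1$ always, and at least $-o(1)$ on good cells by (9) and (22). The rate and type-I constraints give $\mathbb E\xi_j\le o(1)$. Hence $\mathbb E|\xi_j|\to0$.

On $\{\mathcal I=\{1\}\}$ we have $\xi_2-\xi_1\ge t$, so this event has vanishing probability. Also $tP[1\in\mathcal I]\le R_1+o(1)$. The type-I constraints now imply

$$
P[\mathcal I=\{1,2\}]\ge1-\epsilon_1-o(1),\qquad P[\mathcal I=\{2\}]\ge\epsilon_1-\epsilon_2-o(1).
$$

We can thus choose a good cell with $\mathcal I=\{1,2\}$ and another with $\mathcal I=\{2\}$, on both of which $\xi_1,\xi_2=o(1)$. Mark their quantities by one and two primes, respectively. In both cells, (9) and (22) force $F_2=C\ell_2+o(n)$ and $S_2=\ell_1+o(n)$. Therefore

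$$
S_2'=nt+o(n),\qquad S_2''=o(n),\qquad\ell_2'=n\rho+o(n),\qquad\ell_2''=n\theta/C+o(n).\tag{23}
$$

In particular, $\ell:=\ell_2'<\ell_2''$ for large $n$.

By (18) and the total variation estimate following (20), $H(W_2|G_1)\ge\ell_2h_b(p)-o(n)$ in both cells. Adding $F_2$ gives $H(W_2)\ge\ell_2-o(n)$. So in both cells the first $\ell$ output bits $V^\ell$ of link 2 have entropy $\ell-o(n)$, that is, divergence $o(n)$ from the uniform law.

Marton's inequality [18] states that a law on length-$\ell$ sequences with divergence $d$ from a product law can be coupled to it with expected Hamming distance at most $\sqrt{\ell d}$. Hence $\tilde P'_{V^\ell}$ and $\tilde P''_{V^\ell}$ can be coupled with expected Hamming distance $o(n)$.

With stop feedback, the inputs do not depend on past outputs. So $Q_{V^\ell}$ is a mixture of the product laws $\Gamma_2^\ell(\cdot|x^\ell)$, and flipping one bit changes $\log Q_{V^\ell}$ by at most $\log\frac{1-p}p$. The expectations of $\log Q_{V^\ell}$ in the two cells therefore differ by $o(n)$, as do the entropies of $V^\ell$. By data processing,

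$$
S_2'=D(\tilde P'_{V^\ell}\|Q_{V^\ell})=D(\tilde P''_{V^\ell}\|Q_{V^\ell})+o(n)\le S_2''+o(n).
$$

This contradicts (23), since $t>0$. Thus $(t,\theta)\notin\mathcal E^*_{\rm stop}$. ∎
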